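# FedHerd: Federated Routing for Affected and Unaffected Clients under Randomly Compromised Evaluators

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated prompt routing, $N$ honest clients learn from automatic evaluators which prompt to use for each query, and some evaluators are manipulated. We show that federation can protect the clients of those evaluators, even if the manipulation never stops. We assume that each evaluator is compromised independently with probability at most a known $\eta$, bounded below $1/2$, and that the queries do not depend on which are compromised. Clients share a utility function, but their queries need not be similar.

For $d$-dimensional linear utilities and arbitrary fixed query streams, our polynomial-time router gives trusted regret $\widetilde O(d\sqrt T)$ over $T$ rounds to every unaffected client and to all but $\widetilde O(1+\eta d)$ affected clients, with high probability. Order $\eta d$ exceptions are unavoidable when $N\ge d$. The main obstacle is that the adversary can steer what honest clients explore. We remove it by making the routing trajectory nearly independent of the attack.

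For queries drawn i.i.d. from client-specific distributions, $K$ prompts, and any utility class of size $e^H$, a second router, which enumerates the class, has total regret $\widetilde O(N+HT+\sqrt{KHNT}+\eta N\sqrt{KT})$. This is optimal up to logarithms over classes of that size when $T\ge K\ge2$ and $K\log K+\log(8N)\le H\le\eta N$.

## 1 Introduction

A deployed language model often comes with a library of prompts, and a router must pick one for each query. Routers learn from scores produced by automatic evaluators. When several deployments pool their scores, one manipulated evaluator can mislead them all. Anonymous (2027) call this *cross-client evaluation contamination* and propose FedPTR, which limits the weight of each score before seeing it.

Their threat model differs from the Byzantine one in an important way. A client with a manipulated evaluator is honest and has real users, so its loss belongs in the objective. Accordingly, they sum trusted regret over all clients. Their regret guarantee, however, requires total corruption at most $\sqrt Q$ over $Q=NT$ interactions. One persistently biased evaluator exceeds this budget once $T$ is much larger than $N$.

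We ask what can be done when there is no budget. An affected client then learns nothing reliable from its own scores. It must rely on other clients, who receive different queries and may also be affected. Moreover, no client knows whether it is affected. If the adversary chooses its targets after seeing the queries, it can cause as much regret as if every target failed completely (Theorem 3(d)). The same holds if clients route in isolation.

The outcome is very different when the affected set is random. The number of clients that fail is then governed by the *dimension of the utility model*, and it depends only logarithmically on the number of compromised evaluators. We call this *herd immunity*. It needs no assumption that clients cover one another's queries, because only about $d$ clients can be irreplaceable in $d$ dimensions.

Our contributions are as follows.

1. For linear utilities and arbitrary fixed streams, we give FedHerd, a polynomial-time router that tolerates any compromise probability bounded below $1/2$. All clients except $\widetilde O(1+\eta d)$ affected ones obtain, up to logarithms, the guarantee that LinUCB has with an uncorrupted evaluator (Theorem 1). The total corruption may be of order $Q$.
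2. For client-specific i.i.d. queries and any finite utility class $\mathcal F$, we bound the regret of the whole federation using a router that enumerates $\mathcal F$. At constant $\eta$, all but $\widetilde O(\log|\mathcal F|)$ clients have regret $\widetilde O(\sqrt{KT})$, which does not involve the complexity of the class (Theorem 2).
3. We show that order $\eta d$ exceptions are necessary when $N\ge d$, and that the second bound is minimax optimal in the range stated in the abstract (Theorem 3).

## 2 Related Work

**Bandits with a corruption budget.** Uncertainty weighting gives linear contextual bandits regret $\widetilde O(d\sqrt Q+dC)$ under a known budget $C$ (He et al., 2022). Fan et al. (2023) obtain $\widetilde O(\sqrt{dQ}+dC)$ in a federation with finitely many actions, and FedPTR adds a comparison of local and shared uncertainty. Liu et al. (2024) and Di & Gu (2026) study the optimal dependence on $C$ in related models. These bounds are vacuous when $C$ is a constant fraction of $Q$.

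**Adversarial clients.** Unlimited corruption at some clients has been studied with a common arm set (Mitra et al., 2022), a common context distribution (Kwon et al., 2022), and decision sets that are identically distributed across clients in each round (Jadbabaie et al., 2022). The last of these obtains regret $\widetilde O(dNT^{3/4})$ for a constant fraction of corrupted clients. In these models a policy that is good for the clean clients is good for everyone with the same contexts, so our question does not arise. Qiao (2018) allows arbitrary distributions in PAC learning but guarantees accuracy only for truthful users. Our Theorem 3(b) adapts the lower-bound construction of Kwon et al.

**Random contamination.** The closest work is Chen et al. (2021), who corrupt each *round* of a linear contextual bandit independently with probability $\eta$. Their regret bound has a term of order $\eta\sqrt K\,Q$ at constant noise level. We corrupt the same fraction of scores but use one coin per *client*. This lets us average noise within a client. It also lets one coin spoil $T$ scores, and it tells the adversary all corruptible positions in advance. Our linear estimator uses their spectral constraint and their sum-of-squares route to breakdown point $1/2$ (see also Klivans et al., 2018). We add a covariance constraint from robust mean estimation (Diakonikolas et al., 2017).

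**Other techniques.** Using noise to tame adaptivity comes from differential privacy (Dwork et al., 2015; Neel & Roth, 2018; Hassidim et al., 2020), and our change of measure is a Rényi composition argument (Mironov, 2017). Our use differs in that the adversary already knows the random set in question. The noise stops it from passing that knowledge into the routing trajectory. Rare updates come from Abbasi-Yadkori et al. (2011). Section 6 combines estimation by pairwise tests (Birgé, 1983) with inverse-gap weighting (Abe & Long, 1999) and its epoch analysis (Simchi-Levi & Xu, 2022).

## 3 Threat Model and Trusted-Utility Objective

**Routing System.** There are $N$ clients and $T$ synchronous rounds, and $Q=NT$. In round $t$, client $i$ receives a query $q_{t,i}$ that comes with at most $K$ available prompts, and it selects one prompt $P_{t,i}$. Each available prompt $P$ has a trusted utility $\mu(q_{t,i},P)$ and an uncorrupted score $r_{t,i}(P)\in[0,1]$ with that mean. Given the queries, scores are independent across pairs $(t,i)$. Clients and server follow the protocol and communicate between rounds.

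We consider two query models. With *fixed streams*, the queries form an arbitrary deterministic array unknown to the router. With *i.i.d. streams*, client $i$ draws its queries independently from its own arbitrary unknown distribution $\mathcal D_i$. Utilities are *linear* if $\mu(q,P)=\phi(q,P)^\top\theta^*$ for a known map $\phi$ into $\mathbb R^d$, with $\|\phi\|\le1$ and $\|\theta^*\|\le\sqrt d$.

**Randomly Compromised Evaluators.** Each client joins the affected set $\mathcal A$ independently with probability at most $\eta$, independently of queries and scores. Let $\mathcal U=[N]\setminus\mathcal A$. Unaffected clients observe $\widetilde r_{t,i}=r_{t,i}(P_{t,i})$. Affected clients observe arbitrary values $\widetilde r_{t,i}\in[0,1]$.

One adversary chooses all of these values, with no budget. It knows $\mu$, $\mathcal A$, the algorithm, and the fixed streams or their distributions. It also sees everything that has happened so far, including the current prompt and its uncorrupted score. The router knows $\eta$ and $T$ but not $\mathcal A$.

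Our upper bounds also hold when $\mathcal A$ is a uniformly random set of exactly $\eta N$ clients. This amounts to conditioning on an event of probability at least $1/(N+1)$. A platform can enforce this model by assigning evaluators to clients at random after the adversary has chosen which to compromise.

**Objective.** The trusted regret of client $i$ and of the federation are
$$R_i=\sum_{t=1}^T\Big(\max_P\mu(q_{t,i},P)-\mu(q_{t,i},P_{t,i})\Big),\qquad R=\sum_{i=1}^NR_i .$$
Fix a constant $\bar\eta\in[1/4,1/2)$ with $\eta\le\bar\eta$, and a failure probability $\delta\in(0,1/2]$. The notations $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide constants depending on $\bar\eta$ and powers of $\log(dKQ/\delta)$.

## 4 Motivating Observation

Suppose first that all prompt choices were fixed in advance. If no client supplies a large share of the evidence in any direction, matrix concentration shows that $\mathcal A$ holds a minority of the evidence in every direction. A robust estimator can then recover $\theta^*$.

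But prompt choices depend on earlier estimates, and the adversary can move those estimates within their error bars. Consider two equally good prompts with features $e_1$ and $e_2$, and clients that face this choice at different times. If the adversary can tilt the estimated difference either way, a greedy router will send affected clients to $e_1$ and unaffected clients to $e_2$. No regret is incurred yet, but the adversary now controls the new evidence about $e_1$. We call this *steering*. It makes a random affected set behave like a worst-case one.

Accuracy alone does not prevent steering, but accuracy together with noise does. If the estimate is close to $\theta^*$ and we add enough Gaussian noise, the broadcast has nearly the law of $\theta^*$ plus noise, which does not involve the attack. The affected set then remains a minority in every direction, so the next estimate is accurate too. Appendix A closes this circle with one change of measure.

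## 5 FedHerd: Tiered Routing with Noisy Broadcasts

### 5.1 Tiered Prompt Routing

Let $\iota=\log(8dKQ/\delta)$ and $\nu=C\iota$, where $C$ is a sufficiently large constant depending on $\bar\eta$. Set
$$n_k=N/2^k,\qquad \lambda_k=2d\iota/n_k,\qquad \bar k=\min\{k\ge0:\ n_k<2d\iota\nu\}.$$
Clients are arranged in tiers $0,\dots,\bar k$ and start in tier $0$. A client that reaches tier $\bar k$ is *isolated*: it runs LinUCB from scratch on its own scores and shares nothing further.

Each tier $k<\bar k$ is a separate federation that uses only data generated in that tier. It keeps a matrix $V$, initially $\nu I$, and its latest broadcast $(\widetilde\theta,W)$. It makes one broadcast before round 1. Each member has a counter $\Lambda_i$, set to zero on entry. A round in tier $k$ has four steps, with $\sigma_k$ defined in Section 5.2.

1. **Route.** Each member selects the available feature $x_{t,i}$ maximizing $x^\top\widetilde\theta+\sigma_k\sqrt\nu\,\|x\|_{W^{-1}}$, with a fixed rule for ties.
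2. **Measure.** The server adds $\sum_ix_{t,i}x_{t,i}^\top$ to $V$. Using the new $V$, it adds $\|x_{t,i}\|^2_{V^{-1}}$ to each $\Lambda_i$.
3. **Move.** Every member with $\Lambda_i\ge\lambda_k$ moves to tier $k+1$. Its past data stay in tier $k$.
4. **Broadcast.** If $\det V>2\det W$, the tier makes a new broadcast.

The counter measures how much of the tier's evidence rests on one client. It is computed from features, and no step tries to decide whether a client is affected.

### 5.2 Robust Estimation and Noisy Broadcast

To broadcast, tier $k$ sets $W=V$. For each past or present member $i$, with sums over its rounds in the tier, let
$$B_i=W^{-1/2}\Big(\sum_tx_{t,i}x_{t,i}^\top\Big)W^{-1/2},\qquad g_i(z)=W^{-1/2}\sum_tx_{t,i}\widetilde r_{t,i}-B_iz .$$
Let $B_0=\nu W^{-1}$ and $g_0(z)=-B_0z$. Sums over $i$ exclude the index $0$, so $B_0+\sum_iB_i=I$. Set $s=(\bar\eta+1/2)/2<1/2$ and $m_k=2\eta n_k+\nu$.

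We introduce formal variables $z\in\mathbb R^d$, standing for $W^{1/2}\theta^*$, and $w_i$, standing for $\mathbf 1\{i\in\mathcal U\}$. The server finds a linear functional $\mathsf E$ on polynomials of degree at most six in $(z,w)$ that satisfies the following conditions.

- **(S1)** $\mathsf E[1]=1$ and $\mathsf E\|z\|^6\le(d\operatorname{tr}W)^3$. Also, $\mathsf E[p^2]\ge0$ when $\deg p\le3$, and $\mathsf E[(w_i^2-w_i)p]=0$ when $\deg p\le4$.
- **(S2)** $\mathsf E\sum_i(1-w_i)\le m_k$ and $\mathsf E\|g_0+\sum_iw_ig_i\|^2\le4d\nu$.
- **(S3)** For every $d$-vector $v$ of affine polynomials in $z$,
$$\mathsf E\sum_i(1-w_i)v^\top B_iv\le s\,\mathsf E\|v\|^2,\qquad \mathsf E\sum_i(w_i\,v^\top g_i)^2\le\nu\,\mathsf E\|v\|^2 .$$

Each condition in (S3) says that a quadratic form in the coefficients of $v$ is positive semidefinite. Hence (S1)–(S3) form a bounded semidefinite program of polynomial size. As is customary, we treat its solution and the Gaussian draws as exact.

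The server sets $\widehat\theta=W^{-1/2}\mathsf E[z]$, or $\widehat\theta=0$ if the program is infeasible. It broadcasts $W$ and a draw
$$\widetilde\theta\sim\mathcal N(\widehat\theta,\ \sigma_k^2W^{-1}),\tag{1}$$
where
$$\sigma_k=\beta_k\sqrt J,\qquad \beta_k=\frac{4\sqrt{d\nu}+2\sqrt{m_k\nu}}{1-2s},\qquad J=6d\iota^2 .$$
Here $\beta_k$ will bound the estimation error and $J$ the total number of broadcasts.

### 5.3 Theoretical Guarantees

**Theorem 1 (Herd immunity).** *Assume linear utilities, fixed streams, and the threat model of Section 3. FedHerd runs in time polynomial in $d,K,N,T$ and $\log(1/\delta)$. For every adversary, with probability at least $1-\delta$, there is a set $\mathcal L\subseteq\mathcal A$ with*
$$|\mathcal L|=\widetilde O(1+\eta d)$$
*such that*
$$\max_{i\notin\mathcal L}R_i=\widetilde O(d\sqrt T),\qquad \sum_{i\notin\mathcal L}R_i=\widetilde O\Big(d\sqrt{(d+\eta N)Q}+dN\Big).$$

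Appendix A gives the proof. Since $\mathcal L\subseteq\mathcal A$, no unaffected client loses its stand-alone LinUCB guarantee, up to logarithms. Affected clients outside $\mathcal L$ obtain the same guarantee, although they may never see a truthful score.

Collaboration also continues to speed up learning. Dividing the second bound by $N$ gives $\widetilde O(d\sqrt T\sqrt{\eta+d/N}+d)$ per client. For the whole federation,
$$R=\widetilde O\Big((1+\eta d)T+d\sqrt{(d+\eta N)Q}+dN\Big).\tag{2}$$

## 6 General Utility Classes and Lower Bounds

**Routing by client votes.** Now let the streams be i.i.d., and let $\mu$ belong to a known finite class $\mathcal F$ of $[0,1]$-valued functions. Write $H=\log|\mathcal F|\ge\log 2$ and $\Delta=1-2\bar\eta$, and set
$$L=2H+\log\frac{16Q}\delta,\qquad b^2=2\log\frac{4N}\Delta,\qquad M=\Big\lceil\frac{8L}{\Delta^2}\Big\rceil,$$
$$\tau=\eta^2+L/N,\qquad \Gamma=2048\,b^2N\tau .$$

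Epoch $j$ has $T_j=2^{j-1}$ rounds, the last epoch being truncated. It uses a shared estimate $\widehat f_j\in\mathcal F$, with $\widehat f_1$ arbitrary. Let $\operatorname{gap}_j(q,P)=\max_{P'}\widehat f_j(q,P')-\widehat f_j(q,P)$ and $\gamma_j=\sqrt{KT_j/\tau}$. A client fixes one greedy prompt and selects each other prompt with probability $1/(K+\gamma_j\operatorname{gap}_j(q,P))$. The greedy prompt gets the remaining probability.

After the epoch, the server computes for all $f,g\in\mathcal F$
$$\widehat D_i(f,g)=\sum_t(f-g)^2,\qquad S_i(f,g)=\sum_t\Big(\widetilde r_{t,i}-\frac{f+g}2\Big)(f-g).$$
The sums run over the epoch, and the functions are evaluated at $(q_{t,i},P_{t,i})$. Call client $i$ a *witness* for the pair if $\widehat D_i>b^2$. We say that $f$ *defeats* $g$ in either of two cases.

- There are at least $M$ witnesses, and a strict majority of them have $S_i(f,g)>0$.
- There are fewer than $M$ witnesses, and the remaining clients satisfy $\sum_i\widehat D_i>\Gamma$ and $\sum_i\overline S_i>0$. Here $\overline S_i$ is $S_i(f,g)$ clipped to $[-2b\widehat D_i^{1/2},\,2b\widehat D_i^{1/2}]$.

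The next estimate is any undefeated function, or an arbitrary one if none exists. The first test limits the number of badly served clients. The second limits the error at all the others.

**Theorem 2.** *Assume i.i.d. streams, $\mu\in\mathcal F$, and the threat model of Section 3. For every adversary, with probability at least $1-\delta$, this router satisfies*
$$R=\widetilde O\Big(N+HT+\sqrt{KHQ}+\eta N\sqrt{KT}\Big).\tag{3}$$
*If $\eta$ is a positive constant, then on the same event all but $\widetilde O(H)$ clients have $R_i=\widetilde O(\sqrt{KT})$. For linear utilities, a discretized version satisfies both statements with $d$ in place of $H$.*

Appendix B gives the proof. This router communicates only $O(\log T)$ times, but its running time is polynomial in $|\mathcal F|$. Unlike in Theorem 1, its exceptional clients may include unaffected ones.

**Lower bounds.** Appendix C proves the following.

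**Theorem 3.** *Let each client be affected with probability exactly $\eta<1/2$. In each case below, every router has the stated expected regret on some instance, for some adversary.*

*(a) For linear utilities with $d\ge2$, two prompts, and streams that are constant in time,*
$$\mathbb ER\ge\eta\min\{\lfloor d/2\rfloor,N\}\,T .$$

*(b) If $T\ge K\ge2$, then $\mathbb ER=\widetilde\Omega(\eta N\sqrt{KT})$ for i.i.d. streams and a class of size $K^K$ that is linear in dimension $K^2$.*

*(c) If $T\ge K\ge2$ and $K\log K+\log(8N)\le H\le\eta N$, then for i.i.d. streams and some class of size at most $e^H$,*
$$\mathbb ER=\widetilde\Omega\Big(N+HT+\sqrt{KHQ}+\eta N\sqrt{KT}\Big).$$

*(d) Let $d=K=2$. If the adversary may instead choose any $m\le N/2$ affected clients, then $\mathbb ER\ge mT$. If instead $\eta=1/2$, then $\mathbb ER\ge Q/2$.*

In part (a), only $n=\min\{\lfloor d/2\rfloor,N\}$ clients can incur regret. Suppose that, with probability $1-\delta$, all but $v$ clients have regret at most $B$. Then $v\ge n(\eta-\delta-B/T)$. So for long horizons and small $\delta$, the number of exceptions in Theorem 1 is optimal up to logarithms whenever $N\ge d$ and $\eta d\ge1$.

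For linear utilities with $d,K\ge2$ and constant $\eta\in(0,1/2)$, taking $\delta=1/Q$ gives two minimax rates.

| Streams | Range | Minimax trusted regret | Attained by |
|---|---|---|---|
| fixed | $d\le N\le\sqrt T$ | $\widetilde\Theta(dT)$ | Theorem 1 |
| i.i.d. | $K^2\le d\le N$, $T\ge K$ | $\widetilde\Theta(dT+N\sqrt{KT})$ | Theorem 2 |

## 7 Conclusion

Under random compromise, the shared state that spreads contamination can also repair it. With linear utilities and fixed streams, the number of clients that a permanent attack can defeat is about $\eta d$, compared with $\eta N$ under isolated routing.

Several questions remain open. We do not claim that the $\sqrt T$ terms in (2) are optimal; at $\eta=0$ they exceed the federated LinUCB bound by a factor $\sqrt d$. We do not know whether (3) is attainable for fixed streams, or in polynomial time for linear utilities. Both routers need a correctly specified utility model and an upper bound on the compromise probability. Neither has been evaluated experimentally.

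## AI Use Statement

This paper, including its proofs, was written by an AI system.

## Appendix A: Proof of Theorem 1

We use Hoeffding's inequality and four standard facts.

- **(F1)** Let $X$ be a sum of adapted $[0,1]$-valued variables, and let $\bar X$ be the sum of their conditional means. Each of the events $X>2\bar X+u$ and $X<\bar X/2-u$ has probability at most $e^{-u}$.
- **(F2)** (Tropp, 2012.) Let $0\preceq X_i\preceq\rho I$ be independent $d\times d$ matrices with $\sum_i\mathbb EX_i\preceq mI$. For $\epsilon\in[0,1]$, we have $\Pr(\|\sum_iX_i\|\ge(1+\epsilon)m)\le de^{-\epsilon^2m/(3\rho)}$.
- **(F3)** (Pinelis, 1994.) Independent centered vectors with $\|X_j\|\le c_j$ satisfy $\Pr(\|\sum_jX_j\|\ge u)\le2\exp(-u^2/(2\sum_jc_j^2))$.
- **(F4)** (Abbasi-Yadkori et al., 2011.) Under our normalization, LinUCB on at most $T$ uncorrupted rounds has regret $\widetilde O(d\sqrt T)$ with probability at least $1-\delta/(2Q)$.

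### A.1 Deterministic Properties

**Lemma 4.** *For any values of the broadcasts and scores, at most $n_k$ clients ever enter tier $k$. Each tier makes at most $3d\iota$ broadcasts, and there are at most $J$ in total. At every broadcast, $\operatorname{tr}B_i\le2/\nu$ for every client $i$.*

*Proof.* If a round changes $V$ to $V'$, the counters of the tier increase in total by
$$\operatorname{tr}\big(V'^{-1}(V'-V)\big)\le\log(\det V'/\det V).$$
Over the whole run, the log-determinant increases by at most $d\log(1+Q/(d\nu))\le d\iota$. Hence at most $d\iota/\lambda_k=n_{k+1}$ clients leave tier $k$. The tier also makes at most $1+d\iota/\log2\le3d\iota$ broadcasts, and $\bar k\le2\iota$.

For $k<\bar k$ we have $\lambda_k\le1/\nu$. A counter grows by at most $1/\nu$ per round, so it never exceeds $2/\nu$. At a broadcast, $W$ dominates all earlier values of $V$. Therefore $\operatorname{tr}B_i=\sum_t\|x_{t,i}\|^2_{W^{-1}}$ is at most the value that client $i$'s counter has reached in that tier. ∎

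At a broadcast, define the uncorrupted noise vectors
$$\zeta_i=W^{-1/2}\sum_tx_{t,i}\big(r_{t,i}(P_{t,i})-x_{t,i}^\top\theta^*\big).$$
Let $G$ be the event that all of the following hold. Sums are restricted to past and present members of the broadcasting tier.

- **(G1)** For every $k\le\bar k$, at most $m_k$ affected clients ever enter tier $k$.
- **(G2)** At every broadcast, $\sum_{i\in\mathcal A}B_i\preceq sI$.
- **(G3)** At every broadcast, $\|\sum_{i\in\mathcal U}\zeta_i\|^2\le d\nu$ and $\sum_{i\in\mathcal U}\zeta_i\zeta_i^\top\preceq\nu I$.
- **(G4)** At every broadcast of every tier $k$, each of the at most $KQ$ available features $x$ satisfies $|x^\top(\widetilde\theta-\theta^*)|\le\sigma_k\sqrt\nu\|x\|_{W^{-1}}$.

**Lemma 5.** *On $G$, every estimate of tier $k$ satisfies $\|\widehat\theta-\theta^*\|_W\le\beta_k$, whatever the corrupted scores.*

*Proof.* Let $z^*=W^{1/2}\theta^*$. Then $\|z^*\|^2\le d\operatorname{tr}W$ and $\|B_0z^*\|=\nu\|W^{-1/2}\theta^*\|\le\sqrt{d\nu}$. For $i\in\mathcal U$ we have $g_i(z^*)=\zeta_i$. By (G1)–(G3), evaluation at $z=z^*$ and $w_i=\mathbf 1\{i\in\mathcal U\}$ satisfies (S1)–(S3). So the program is feasible.

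Let $\mathsf E$ be any solution. Put $v=z^*-z$ and $\rho^2=\mathsf E\|v\|^2$. By (S1),
$$\mathsf E[(1-w_i)v^\top B_iv]=\mathsf E[(1-w_i)^2v^\top B_iv]\ge0 .$$
The first inequality of (S3) therefore remains true when its sum is restricted to $\mathcal U$. Together with (G2), this gives
$$\mathsf E\Big[v^\top\Big(B_0+\sum_{\mathcal U}w_iB_i\Big)v\Big]=\rho^2-\mathsf E\sum_{\mathcal A}v^\top B_iv-\mathsf E\sum_{\mathcal U}(1-w_i)v^\top B_iv\ \ge\ (1-2s)\rho^2.\tag{4}$$

We have $g_0=B_0v-B_0z^*$, and $g_i=B_iv+\zeta_i$ for $i\in\mathcal U$. Hence
$$\Big(B_0+\sum_{\mathcal U}w_iB_i\Big)v=\Big(g_0+\sum_iw_ig_i\Big)+\Big(B_0z^*-\sum_{\mathcal U}\zeta_i\Big)-\sum_{\mathcal A}w_ig_i+\sum_{\mathcal U}(1-w_i)\zeta_i .$$
Take the inner product with $v$ and apply $\mathsf E$. By (S1), the Cauchy–Schwarz inequality holds under $\mathsf E$ for vectors of polynomials of degree at most three. The first two terms contribute at most $2\rho\sqrt{d\nu}$ each, by (S2) and (G3). For the last two, (G1), (G3), (S2) and (S3) give
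$$\Big|\mathsf E\sum_{\mathcal A}w_iv^\top g_i\Big|\le\Big(m_k\,\mathsf E\sum_i(w_iv^\top g_i)^2\Big)^{1/2}\le\rho\sqrt{m_k\nu},$$
$$\Big|\mathsf E\sum_{\mathcal U}(1-w_i)v^\top\zeta_i\Big|\le\Big(\mathsf E\sum_i(1-w_i)^2\cdot\mathsf E\sum_{\mathcal U}(v^\top\zeta_i)^2\Big)^{1/2}\le\rho\sqrt{m_k\nu}.$$
Comparing with (4) yields $\rho\le\beta_k$. Finally, $\|\widehat\theta-\theta^*\|_W=\|\mathsf Ev\|\le\rho$. ∎

### A.2 The Adversary Cannot Steer

**Lemma 6.** *For every adversary, $\Pr(G)\ge1-\delta/2$.*

*Proof.* A run is determined by $\mathcal A$, the table of uncorrupted scores, the adversary's random coins, and the broadcast vectors $\widetilde\theta_1,\dots,\widetilde\theta_J$. We order broadcasts by round and then by tier, and pad the sequence with unused standard Gaussians. The tier $k_j$, matrix $W_j$ and estimate $\widehat\theta_j$ of broadcast $j$ are functions of the preceding coordinates.

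Consider three laws on runs. In each, $\widetilde\theta_j$ is conditionally Gaussian with covariance $\sigma_{k_j}^2W_j^{-1}$. They differ only in its mean.

- Under the actual law $\mathbb P$, the mean is $\widehat\theta_j$.
- Under the reference law $\mathbb P_0$, the mean is $\theta^*$.
- Under $\mathbb P_1$, the mean is $\widehat\theta_j$ if $\|\widehat\theta_j-\theta^*\|_{W_j}\le\beta_{k_j}$, and $\theta^*$ otherwise.

*Step 1: $G$ is very likely under $\mathbb P_0$.* Under $\mathbb P_0$, no score influences a broadcast. All tier memberships, broadcast times, and selections of non-isolated clients are then functions of the fixed streams, $\theta^*$, and independent standard Gaussians. In particular, they are independent of $\mathcal A$ and of the score table. Condition on these Gaussians.

By (F1) and Lemma 4, (G1) fails for a given tier with probability at most $e^{-\nu}$.

For (G2), apply (F2) to the matrices $\mathbf 1\{i\in\mathcal A\}B_i$, with $\rho=2/\nu$, $m=\bar\eta$ and $(1+\epsilon)m=s$. A given broadcast fails with probability at most $de^{-c\nu}$, where $c>0$ depends only on $\bar\eta$.

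For (G3), condition also on $\mathcal A$. Since $\sum_i\operatorname{tr}B_i\le d$, (F3) shows that the first inequality fails with probability at most $2e^{-\nu/2}$. Since $\operatorname{tr}B_i\le2/\nu$, it also gives $\Pr(\|\zeta_i\|>1)\le2e^{-\nu/4}$. The matrices $\zeta_i\zeta_i^\top\mathbf 1\{\|\zeta_i\|\le1\}$ are independent, and their means sum to at most $\sum_iB_i\preceq I$. Apply (F2) with $\rho=\epsilon=1$ and $m=\nu/2$. The second inequality thus fails with probability at most $2Ne^{-\nu/4}+de^{-\nu/6}$.

Now remove the conditioning. A Gaussian tail bound shows that (G4) fails at a given broadcast with probability at most $2KQe^{-\nu/2}$. A union bound over tiers and broadcasts gives $\mathbb P_0(G^c)\le\delta^2/11$ when $C$ is large enough.

*Step 2: transfer to $\mathbb P_1$.* Let $\xi_j=W_j^{1/2}(\widetilde\theta_j-\theta^*)/\sigma_{k_j}$. Given the past, $\xi_j$ has law $\mathcal N(0,I)$ under $\mathbb P_0$ and law $\mathcal N(u_j,I)$ under $\mathbb P_1$. Here $u_j$ is determined by the past, and $\|u_j\|^2\le\beta_{k_j}^2/\sigma_{k_j}^2=1/J$. Set $u_j=0$ for padding coordinates. Then
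$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{j=1}^J\exp\big(u_j^\top\xi_j-\|u_j\|^2/2\big).$$
Under $\mathbb P_0$, the square of the $j$th factor has conditional mean $e^{\|u_j\|^2}\le e^{1/J}$. The likelihood ratio therefore has second moment at most $e$. By Cauchy–Schwarz,
$$\mathbb P_1(G^c)\le\sqrt{e\,\mathbb P_0(G^c)}\le\delta/2 .$$

*Step 3: transfer to $\mathbb P$.* By Lemma 5, every estimate on a run in $G$ is within $\beta_{k_j}$ of $\theta^*$. So $\mathbb P$ and $\mathbb P_1$ have the same density with respect to $\mathbb P_0$ at every such run. Hence $\mathbb P(G)=\mathbb P_1(G)\ge1-\delta/2$. ∎

### A.3 Regret

Work on $G$, and let $\mathcal L$ be the set of affected clients that become isolated. By (G1),
$$|\mathcal L|\le2\eta n_{\bar k}+\nu\le4\eta d\iota\nu+\nu=\widetilde O(1+\eta d).$$

Consider one client's stay in a tier $k<\bar k$. By (G4) and the routing rule, its regret in round $t$ is at most $2\sigma_k\sqrt\nu\|x_{t,i}\|_{W^{-1}}$. Bound the regret by one in its last round in the tier, and in each of the at most $3d\iota$ rounds that end with a broadcast of the tier.

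In every other round, the updated matrix satisfies $V\succeq W$ and $\det V\le2\det W$. This implies $W^{-1}\preceq2V^{-1}$. The client's counter increases by less than $\lambda_k$ over these rounds in total. By Cauchy–Schwarz, its regret in the tier is at most
$$4d\iota+2\sigma_k\sqrt{2\nu T\lambda_k}=\widetilde O\Big(d+d\sqrt{T(\eta+d/n_k)}\Big).\tag{5}$$

Since $n_k\ge d$ and $\bar k\le2\iota$, each client accumulates regret $\widetilde O(d\sqrt T)$ before isolation. Multiplying (5) by $n_k$ and summing over $k$ gives a total of $\widetilde O(dN+d\sqrt{(d+\eta N)Q})$.

Finally, apply (F4) with a union bound over clients and starting rounds. With probability at least $1-\delta/2$, every unaffected client has regret $\widetilde O(d\sqrt T)$ after isolation. At most $\min\{N,2d\iota\nu\}=\widetilde O(\sqrt{dN})$ clients are isolated, so the unaffected ones add $\widetilde O(d\sqrt{dQ})$ in total. Together with Lemma 6, this proves the regret bounds. The running time follows because the router solves at most $J$ semidefinite programs of polynomial size. ∎

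## Appendix B: Proof of Theorem 2

Let $p_j$ be the selection rule of epoch $j$, and define
$$D_{i,j}=T_j\,\mathbb E_{q\sim\mathcal D_i,\,P\sim p_j(q)}\big(\widehat f_{j+1}(q,P)-\mu(q,P)\big)^2 ,$$
where the estimates are held fixed in the expectation.

### B.1 Estimation

**Lemma 7.** *With probability at least $1-\delta/2$, every completed epoch $j$ has a set $\mathcal E_j$ of fewer than $2M$ clients such that*
$$\max_{i\notin\mathcal E_j}D_{i,j}\le4b^2,\qquad\sum_{i\notin\mathcal E_j}D_{i,j}\le2(\Gamma+Mb^2)=\widetilde O(N\tau).$$

*Proof.* The estimate $\widehat f_j$ may depend on $\mathcal A$. We handle this steering by a union bound over its value.

Draw all queries, selection seeds and uncorrupted scores in advance. Fix an epoch and $h,g\in\mathcal F$. Consider the selections that would be made in the epoch if $\widehat f_j$ were $h$. They are independent of $\mathcal A$. Condition on the queries and these selections, and abbreviate $\widehat D_i=\widehat D_i(\mu,g)$.

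Call $g$ *far* if the pair $(\mu,g)$ has at least $M$ witnesses, or if $\sum\widehat D_i>\Gamma$ over the non-witnesses. We first show that $\mu$ defeats a far $g$, for every choice of corrupted scores, except with probability $e^{-L}$.

With uncorrupted scores, $S_i(\mu,g)=\widehat D_i/2+\xi_i$. The $\xi_i$ are independent and centered. When $\widehat D_i>0$, Hoeffding's inequality gives $\Pr(\pm\xi_i\ge u\widehat D_i^{1/2})\le e^{-2u^2}$.

*Case 1: at least $M$ witnesses.* Each witness is independently both unaffected and has $S_i>0$ with probability at least
$$1-\bar\eta-e^{-b^2/2}\ge1/2+\Delta/4 .$$
Such witnesses form a strict majority except with probability $e^{-M\Delta^2/8}\le e^{-L}$.

*Case 2: fewer than $M$ witnesses, and $\Sigma:=\sum\widehat D_i>\Gamma$ over the others.* For a non-witness, let $Y_i=\overline S_i$ if $i\in\mathcal U$ and $Y_i=-2b\widehat D_i^{1/2}$ otherwise. These variables are independent, and $\overline S_i\ge Y_i$ for every attack.

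Since $\widehat D_i\le b^2$, clipping lowers an uncorrupted $S_i$ by at most $(\xi_i-b\widehat D_i^{1/2})_+$. This has mean at most $e^{-2b^2}\widehat D_i^{1/2}$. With $a=2\eta b+e^{-2b^2}$, it follows that
$$\mathbb EY_i\ge\widehat D_i/4-a\widehat D_i^{1/2}\ge\widehat D_i/8-2a^2 .$$
By Hoeffding's inequality, except with probability $e^{-L}$,
$$\sum_iY_i\ge\Sigma/8-2Na^2-b\sqrt{8L\Sigma}.$$
The right side is positive, because $\Sigma>\Gamma\ge\max\{32Na^2,\ 2048b^2L\}$.

*From empirical to expected errors.* Remove the conditioning on queries and selections, and let $D_i=\mathbb E\widehat D_i$ for the fixed $h$ and $g$. At most $2(N+1)^M$ sets $\mathcal S\subseteq[N]$ have at most $M$ members or at most $M$ non-members. By (F1), all of them satisfy
$$\sum_{i\in\mathcal S}(D_i/2-\widehat D_i)\le Mb^2,\tag{6}$$
except with probability $2(N+1)^Me^{-Mb^2}\le e^{-L}$.

*Conclusion.* A union bound over epochs, $h$ and $g$ costs at most $2T|\mathcal F|^2e^{-L}\le\delta/2$. On the resulting event, take $h=\widehat f_j$. Two functions cannot defeat each other, and a function that is not far cannot defeat $\mu$. So $\mu$ is undefeated. The chosen $\widehat f_{j+1}$ is therefore undefeated too, and hence not far.

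Take $g=\widehat f_{j+1}$. Let $\mathcal E_j$ consist of the witnesses and the clients with $D_i/2-\widehat D_i>b^2$. There are fewer than $M$ of each, the latter by (6). Every other client has $D_i\le4b^2$. Applying (6) to the set of non-witnesses gives the bound on the sum. ∎

### B.2 Regret

We run the argument of Simchi-Levi & Xu (2022) separately for each client, allowing some epochs to fail. Fix a client $i$. For a randomized policy $\pi$, let $G(\pi)$ and $G_j(\pi)$ be its expected one-round regret on $\mathcal D_i$ under $\mu$ and $\widehat f_j$, respectively. Let $a_j\in[0,1]$ be the least number such that
$$|G_j(\pi)-G(\pi)|\le G(\pi)/2+a_j\quad\text{for all }\pi .$$
The selection rule gives $G_j(p_j)\le K/\gamma_j$. Therefore
$$G(p_j)\le2K/\gamma_j+2a_j.\tag{7}$$

Every prompt, including the greedy one, has probability at least $1/(K+\gamma_j\operatorname{gap}_j)$. By Cauchy–Schwarz and the AM–GM inequality,
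$$\mathbb E_{q,\,P\sim\pi}|\widehat f_{j+1}-\mu|\le\sqrt{\frac{D_{i,j}}{T_j}\big(K+\gamma_jG_j(\pi)\big)}\le\frac{K/\gamma_j+G_j(\pi)}8+\frac{2\gamma_jD_{i,j}}{T_j}\le\frac{G(\pi)}2+y,$$
where $y=(K/\gamma_j+a_j)/8+2\gamma_jD_{i,j}/T_j$.

Apply this to an optimal policy for $\mu$ and to one for $\widehat f_{j+1}$. It shows that the two optimal values differ by at most $y$. Thus $|G_{j+1}(\pi)-G(\pi)|\le G(\pi)/2+2y$ for all $\pi$, that is, $a_{j+1}\le2y$.

Put $u_j=T_ja_j$. Using $a_{j+1}\le1$ when $i\in\mathcal E_j$, we obtain
$$u_{j+1}\le\frac{u_j}2+\frac{KT_j}{2\gamma_j}+8\gamma_jD_{i,j}\mathbf 1\{i\notin\mathcal E_j\}+2T_j\mathbf 1\{i\in\mathcal E_j\}.$$
Sum this recursion, starting from $u_1\le1$, and use (7). Then use (F1) to pass from conditional means to realized regret. Except with probability $\delta/2$, all clients satisfy
$$R_i=O\bigg(\log\frac{2N}\delta+\sqrt{K\tau T}+\sum_j\Big[\sqrt{KT_j/\tau}\,D_{i,j}\mathbf 1\{i\notin\mathcal E_j\}+T_j\mathbf 1\{i\in\mathcal E_j\}\Big]\bigg),\tag{8}$$
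where the sum is over completed epochs.

Summing over $i$ and applying Lemma 7 gives $R=\widetilde O(N+N\sqrt{K\tau T}+MT)$, which is (3). If $\eta$ is a positive constant and $N\ge L$, then $\tau=\Theta(1)$. In that case (8) is $\widetilde O(\sqrt{KT})$ for every client outside $\bigcup_j\mathcal E_j$, a set of size $\widetilde O(H)$. If $N<L$, the per-client claim is trivial.

For linear utilities, let $\mathcal F$ be a $(\delta/Q)$-net of the parameter ball, with predictions clipped to $[0,1]$. Then $H=\widetilde O(d)$. Let each client replace its observed score by a Bernoulli variable with that mean. At unaffected clients, these variables can be coupled with Bernoulli variables whose means come from the net point nearest to $\theta^*$. The two runs differ with probability at most $\delta$. Measuring regret under the net point changes it by at most $2\delta$. Rescaling $\delta$ completes the proof. ∎

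## Appendix C: Proof of Theorem 3

It suffices to bound the regret averaged over a random instance. A *binary query* has two prompts, with utilities $(1,0)$ or $(0,1)$ and noiseless scores.

**Part (a).** Give each of $\min\{\lfloor d/2\rfloor,N\}$ clients its own binary query on two private coordinates, repeated in every round. Give all other clients zero features. Choose the utility pairs independently and uniformly, and let affected evaluators report the opposite pair. Even given all reports, any prompt choice at one of these clients is wrong with probability at least $\eta$.

**Part (b).** This construction follows Kwon et al. (2022). Every client draws queries uniformly from $K$ types. Each type has an independent, uniformly random *good* prompt. Scores are Bernoulli with mean $1/2+\epsilon$ for good prompts and $1/2$ for the others. Set
$$\ell=\log(16NK),\qquad n=\lceil(2+\ell)^2T/K\rceil,\qquad\epsilon=\eta/\sqrt{32n\ell}.$$

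Let $\pi_1$ and $\pi_0$ be the laws of $n$ independent Bernoulli variables with means $1/2+\epsilon$ and $1/2$. We have
$$\log(\pi_1/\pi_0)(y)\le2\epsilon\sum_j(2y_j-1).$$
Under $\pi_1$, the right side has mean $4\epsilon^2n\le\eta/2$. By Hoeffding's inequality it exceeds $\eta$ with probability at most $e^{-\ell}$. Hence $(1-\eta)\pi_1\le\pi_0$ outside a set of $\pi_1$-probability at most $e^{-\ell}$.

Let $\pi'$ be the law proportional to $(\pi_0-(1-\eta)\pi_1)_+$. Its normalizing constant is at least $\eta$. So the mixture $(1-\eta)\pi_1+\eta\pi'$ is within total variation $e^{-\ell}$ of $\pi_0$.

An affected evaluator answers its first $n$ good selections with a sample from $\pi'$, and all other selections with fair coins. Couple this run with a *null run* in which all scores are fair coins. The runs agree unless one of the $N$ couplings fails or some client makes more than $n$ good selections in the null run.

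The null transcript is independent of the good prompts. By (F1), a given client sees a given type more than $m=(2+\ell)T/K$ times with probability at most $e^{-\ell}$. Given a transcript with no such count, a client's number of good selections is a sum of $K$ independent variables in $[0,m]$, with total mean $T/K\le m$. By (F1), it exceeds $n$ with probability at most $e^{-\ell}$.

The runs therefore differ with probability at most $(NK+2N)e^{-\ell}\le1/4$. The null run makes at least $Q/2$ suboptimal selections in expectation. Hence $\mathbb ER\ge\epsilon Q/4=\widetilde\Omega(\eta N\sqrt{KT})$.

**Part (c).** It suffices to give a class for each of the four terms and use the class for the largest. Part (b) supplies the last term. One binary query shared by all clients costs $N/2$ in the first round, which supplies the first.

For $\sqrt{KHQ}$, follow Agarwal et al. (2012) and use $n=\lfloor H/\log K\rfloor\le N$ independent $K$-armed problems. Each has a uniformly random good arm and is given to $\lfloor N/n\rfloor$ clients. A $K$-armed problem of this form with $T'\ge K$ pulls has average regret $\Omega(\sqrt{KT'})$ for a suitable gap (Auer et al., 2002). The total is $\Omega(\sqrt{KnQ})$, and the class has size $K^n\le e^H$.

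For $HT$, let $n=\lfloor H/\log(8N)\rfloor\ge1$, so that $2n\le\eta N$. Give every client its own binary query. A uniformly random set $\mathcal S$ of $n$ clients has utilities $(0,1)$, and all others have $(1,0)$. The class has size $\binom Nn\le e^H$. Affected evaluators always report $(0,1)$.

The observations depend only on $\mathcal Z=\mathcal S\cup\mathcal A$. Given $\mathcal Z$, the set $\mathcal S$ is a uniformly random $n$-subset of $\mathcal Z$. A binomial median is at least $\lfloor\eta N\rfloor$, so $|\mathcal Z|\ge2n$ with probability at least $1/2$. In that case any prompt choice at a client in $\mathcal Z$ is wrong with probability at least $n/|\mathcal Z|$. Thus $\mathbb ER\ge nT/2=\widetilde\Omega(HT)$.

**Part (d).** Give one binary query to two groups of $m$ clients, and zero features to everyone else. One group reports $(1,0)$ and the other reports $(0,1)$. Choose uniformly which group is affected. The observations are the same in both cases, so each of the $2mT$ selections is wrong with probability $1/2$.

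For $\eta=1/2$, give all clients the same binary query and let affected evaluators report the opposite pair. The reports are then independent of the truth, so $\mathbb ER=Q/2$. ∎
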